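# Fixed charge tarification on parallel arcs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent owns $L$ parallel arcs of a network and charges, on each of them, a fixed amount plus a price per unit. Each of $n$ clients routes a fixed demand along a cheapest path. Equivalently, the agent offers a menu of $L$ two-part tariffs on one link. A search of the $2L$-dimensional space of tariffs takes about $n^{2L}$ steps.

We show that revenue-maximizing tariffs can be computed exactly in time $n^{L/2}$, multiplied by a polynomial in the input length whose degree does not depend on $L$. If clients have multiplicities written in binary, $k$-SUM reduces to the problem with $L=k$. Replacing the coefficient $1/2$ by a smaller constant would therefore do the same for $k$-SUM. Without multiplicities, $k$-SUM reduces to the problem with $L=2k$, and the problem is W[1]-hard in $L$.

*Subject Classification:* Network Pricing, Two-Part Tariffs, Parameterized Complexity.

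## 1 Introduction

In the tarification problem, a leader sets prices on the arcs that he owns, after which every client chooses a cheapest path for her demand. High prices earn more from the clients who stay, but send others to competing routes. Under fixed charge pricing, the price of an arc is an affine function of the demand. A leader with several parallel arcs can then sell the same connection on different terms, with a low fixed charge for small clients and a low unit price for large ones.

The bilevel model with linear prices is due to Labbé et al. [9]. Roch et al. [11] showed that it is strongly NP-hard even for one client. Van Hoesel et al. [7] solved the fixed charge problem for one arc and $n$ clients in time $O(n^3)$. They draw the clients as points in the plane and the tariff as a line, and they test the lines through two points. The case of a bounded number of fixed charge arcs is left open there.

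Menus of $L$ two-part tariffs have since been studied for buyers who also choose their quantity. Balcan et al. [4] gave an exact algorithm that is polynomial for fixed $L$. An output-sensitive algorithm, quadratic in the number of buyers when $L=1$, appears in [5]. Balcan and Beyhaghi [3] approximate the optimum by discretization. The exact methods enumerate the cells of a hyperplane arrangement in the space of all $2L$ prices. For $n$ clients with fixed demands, this approach gives the exponent $2L+O(1)$.

This paper asks how much of the planar geometry of [7] survives when one line is replaced by $L$ lines (*parallel arcs fixed charge tarification problem*). If every line still passed through two client points, dynamic programming would solve the problem in polynomial time for all $L$. In fact a line may rest on a single point and act as a lever between its neighbours. We show that only these single points have to be enumerated, and that the places where consecutive lines cross do not. Meeting in the middle, as in Horowitz and Sahni [8], then lowers the exponent from $2L+O(1)$ to $L/2+O(1)$.

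Levers can also add numbers. For clients with binary multiplicities, we encode $k$-SUM with $k$ arcs. For clients without multiplicities, which is the model of [7], we encode it with $2k$ arcs. On lists of length $m$, meeting in the middle solves $k$-SUM in about $m^{\lceil k/2\rceil}$ steps. This method has recently been beaten for $k=3$ [2], for all odd $k$ [6], and for Subset Sum (see [10]). We know of no $m^{ck+O(1)}$ algorithm with $c<1/2$, but we state our lower bounds as reductions, which need no hypothesis.

Section 2 describes the model and Section 3 gives the algorithm. Sections 4 and 5 contain the two reductions.

## 2 Model

The leader owns $L$ tariff arcs of a directed graph, all with the same tail and the same head. Routing a demand $d>0$ over tariff arc $i$ costs $\ell_i(d)=f_i+v_id$, where the leader chooses $f_i,v_i\ge0$. We call $\ell_i$ a *line* and the set of lines a *menu*. Lines may coincide, so menus with fewer than $L$ lines are allowed. The costs of all other arcs are nonnegative and known in advance.

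There is a set $K$ of $n$ clients. Client $k$ has an origin, a destination, a demand $d_k>0$ and a positive integer weight $w_k$, the number of identical clients that she represents. If all weights are 1, we speak of *unit clients*. Every client has a path that avoids the tariff arcs, and ties are resolved in favour of the leader. All data are rational, and $|I|$ denotes the binary length of the input.

A simple path contains at most one tariff arc. The price of the leader's connection is thus the concave function

$$\rho(d)=\min_i\ell_i(d). \tag{1}$$

Let $\Delta_k$ be the amount that client $k$ would save if the tariff arcs were free, compared with avoiding them. It is found by two shortest path computations. We discard clients with $\Delta_k=0$ and assume that some client remains. Client $k$ *buys* if $\rho(d_k)\le\Delta_k$, and the leader maximizes

$$R=\sum_{k:\ \rho(d_k)\le\Delta_k}w_k\,\rho(d_k). \tag{2}$$

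As in [7], let $U$ be the set of points $(d_k,\Delta_k)$. Any list of points with positive coordinates arises from a network: give client $k$ free access to and from the tariff arcs, and a private direct arc of cost $\Delta_k$.

The revenue is upper semicontinuous in the tariffs. Capping $f_i$ at $1+\max_k\Delta_k$ and $v_i$ at $1+\max_k\Delta_k/d_k$ changes no payment, so an optimal menu exists.

As is usual in toll setting [9], we also write the revenue as the clients' total expense minus what they pay to others:

$$R=\sum_{k\in K}w_k\min\{\rho(d_k),\Delta_k\}\;-\sum_{k:\ \rho(d_k)>\Delta_k}w_k\Delta_k. \tag{3}$$

The first sum is concave in the tariffs. Because the arcs are parallel, the second sum depends only on who buys, and not on which arc a buyer takes.

## 3 Parallel Arcs Fixed Charge Tarification

We first write the problem as a dynamic program whose states are functions of one slope. We then show that the functions for $h$ lines have $n^{h+O(1)}$ pieces. A direct count gives only $n^{2h+O(1)}$, since each new line chooses both a point of $U$ and a demand at which to cross its predecessor.

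**Lemma 1.** *In an optimal menu with the fewest lines, every line contains a point of $U$ at which all other lines are strictly higher.*

*Proof.* Fix a line $\ell$, and consider the buyers for whom it is strictly cheaper than every other line. There is at least one, since otherwise $\ell$ could be deleted without changing any payment. Suppose that $\ell(d_k)<\Delta_k$ for all of them. A small increase of the fixed charge of $\ell$ then raises their payments and changes no other payment, which contradicts optimality. $\square$

In particular, we may assume $L\le n$. Choose such a point $P_j=(u_j,z_j)$ for every line and call it the *pivot* of the line. Number the lines so that $u_1<\dots<u_h$. Then $\ell_j(d)=z_j+v_j(d-u_j)$. Put

$$\sigma_0=\frac{z_1}{u_1},\qquad \sigma_j=\frac{z_{j+1}-z_j}{u_{j+1}-u_j}\quad(1\le j<h).$$

The conditions $f_1\ge0$, $\ell_j(u_{j+1})\ge z_{j+1}$, $\ell_{j+1}(u_j)\ge z_j$ and $v_h\ge0$ read

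$$\sigma_0\ge v_1\ge\sigma_1\ge v_2\ge\dots\ge\sigma_{h-1}\ge v_h\ge0. \tag{4}$$

A *chain* is any sequence of pivots in $U$ with increasing demands, together with slopes satisfying (4).

In a chain, $\ell_j\le\ell_{j+1}$ for $d\le u_j$, and $\ell_j\ge\ell_{j+1}$ for $d\ge u_{j+1}$. Hence $0\le f_1\le\dots\le f_h$, so every chain is a menu. Moreover, $\rho=\ell_1$ on $[0,u_1]$, $\rho=\min\{\ell_j,\ell_{j+1}\}$ on $[u_j,u_{j+1}]$, and $\rho=\ell_h$ on $[u_h,\infty)$. Initial and final parts of a chain are chains. Two chains can be joined if the last pivot and slope of one are the first pivot and slope of the other.

For $P=(u,z)\in U$, define two functions of a slope $v$:

- $V_{h,P}(v)$ is the largest revenue from the clients with $d_k\le u$, over all chains of $h$ lines with last pivot $P$ and last slope $v$.
- $W_{h,P}(v)$ is the largest revenue from the clients with $d_k>u$, over all chains of $h$ lines with first pivot $P$ and first slope $v$.

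The value is $-\infty$ if there is no such chain. By compactness, the maxima are attained and both functions are upper semicontinuous. Cutting an optimal chain at a middle line shows that the optimal revenue equals

$$\max\bigl\{V_{h,P}(v)+W_{h',P}(v):\ h,h'\le\lfloor L/2\rfloor+1,\ \ h+h'-1\le L,\ \ P\in U,\ \ v\ge0\bigr\}. \tag{5}$$

Furthermore,

$$V_{h+1,P}(v)=\max_{P',\,v'}\ \bigl[V_{h,P'}(v')+R_{P',P}(v',v)\bigr]. \tag{6}$$

Here $P'=(u',z')$ ranges over the points of $U$ with $u'<u$, and we require $v'\ge(z-z')/(u-u')\ge v\ge0$. The term $R_{P',P}(v',v)$ is the revenue that the two lines collect from the clients with $u'<d_k\le u$. A symmetric recursion holds for $W$.

The next lemma describes how a line responds to its neighbour when the concave part of (3) is maximized. Its first assertion is an instance of Topkis' monotonicity theorem [13]. Its second assertion will show that the crossing point of the two lines also moves in one direction only.

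**Lemma 2.** *Let $F$ be concave and piecewise linear on $[0,X]$, and let*

$$g(x,y)=\sum_kw_k\min\{c_k+p_kx,\ c_k+q_ky,\ \Delta_k\}$$

*with $w_k,p_k,q_k>0$. For $y\ge0$, let $T(y)$ be the largest maximizer of $F(x)+g(x,y)$ on $[0,X]$. Then $T$ is nondecreasing, and $T(y)/y$ is nonincreasing for $y>0$.*

*Proof.* Suppose that $x_1=T(y_1)<x_2=T(y_2)$. The right derivative of $F+g(\cdot,y_1)$ at $x_1$ is negative, and the left derivative of $F+g(\cdot,y_2)$ at $x_2$ is nonnegative. Since $F$ is concave, the left derivative of $g(\cdot,y_2)$ at $x_2$ exceeds the right derivative of $g(\cdot,y_1)$ at $x_1$.

A one-sided derivative of term $k$ is either $w_kp_k$ or $0$. So some term has left derivative $w_kp_k$ at $(x_2,y_2)$ and right derivative $0$ at $(x_1,y_1)$. For this term,

$$c_k+p_kx_2\le\min\{c_k+q_ky_2,\Delta_k\},\qquad c_k+p_kx_1\ge\min\{c_k+q_ky_1,\Delta_k\}.$$

The first inequality gives $c_k+p_kx_1<\Delta_k$. Therefore

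$$q_ky_1\le p_kx_1<p_kx_2\le q_ky_2. \tag{7}$$

Thus $y_1<y_2$, which proves that $T$ is nondecreasing. If $y_1>0$, then (7) also gives $x_2/y_2\le q_k/p_k\le x_1/y_1$. For two arguments with the same value of $T$, the second assertion is immediate. $\square$

Call a slope *special* for a pivot if it is zero, or if the corresponding line contains the origin or a second point of $U$. Each pivot has at most $n+1$ special slopes. Both bounds on $v_j$ in (4) are special for $P_j$.

Fix $h$ and $P$. A *frame* consists of:

- an index $a\in\{0,\dots,h-1\}$ and pivots $P_{a+1},\dots,P_h$ with $P_h=P$;
- if $a\ge1$, also a pivot $P_a$ and a slope $v_a$ that is special for it.

We keep only the frames that occur in some chain. There are at most $2hn^h$ of them.

Given a frame with $a\ge1$, fix the first $a$ lines to be a chain attaining $V_{a,P_a}(v_a)$. In every frame, the *free slopes* $\xi=(v_{a+1},\dots,v_{h-1})$ range over the box

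$$Q=\prod_{a<j<h}[\sigma_j,\sigma_{j-1}],$$

and the last slope $v_h=v$ ranges over $[0,\sigma_{h-1}]$. Put $u_0=0$ and $K_j=\{k:u_j<d_k\le u_{j+1}\}$. Define

$$\Phi_j(v_j,v_{j+1})=\sum_{k\in K_j}w_k\min\{\ell_j(d_k),\ell_{j+1}(d_k),\Delta_k\},\qquad \Phi(\xi,v)=\sum_{j=a}^{h-1}\Phi_j,$$

where $\ell_0$ and $v_0$ are omitted if $j=0$. The function $\Phi$ is concave. By (3), the revenue from the clients with $d_k\le u_h$ is

$$R(\xi,v)=\text{const}+\Phi(\xi,v)-\sum_{\substack{k\in K_a\cup\dots\cup K_{h-1}\\ k\text{ does not buy}}}w_k\Delta_k. \tag{8}$$

We single out one maximizer of $\Phi(\cdot,v)$ on $Q$. Let $F_{a+1}=\Phi_a$, regarded as a function of $v_{a+1}$. For $a<j<h$, let

$$F_{j+1}(v_{j+1})=\max_{\sigma_j\le v_j\le\sigma_{j-1}}\bigl[F_j(v_j)+\Phi_j(v_j,v_{j+1})\bigr]. \tag{9}$$

All $F_j$ are concave and piecewise linear. Starting from $v_h=v$, take for $j=h-1,\dots,a+1$ the largest maximizer $v_j$ in (9). The resulting vector $\xi^*(v)$ maximizes $\Phi(\cdot,v)$ on $Q$. We call $r(v)=R(\xi^*(v),v)$ the *profile* of the frame.

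The vector $\xi^*(v)$ need not maximize the revenue within its frame. Nevertheless, the profiles together determine $V_{h,P}$.

**Lemma 3.** *The function $V_{h,P}$ is the pointwise maximum of the profiles of its frames.*

*Proof.* Every value of a profile is the revenue of a chain, so no profile exceeds $V_{h,P}$.

Conversely, fix $v$ with $V_{h,P}(v)$ finite. For a chain attaining this value, let $a$ be the last index below $h$ with a special slope, or $0$ if there is none. Choose the chain so that $a$ is as large as possible. It determines a frame. Its first $a$ lines attain $V_{a,P_a}(v_a)$ if $a\geq1$, so we may take them to be the lines fixed above. Let $\xi$ be its vector of free slopes. If there are no free slopes, we are done.

Let $B$ be the open box in which each free slope ranges between the two special slopes adjacent to its value in $\xi$. The bounds of $Q$ are special, so the closure of $B$ lies in $Q$. Within $B$, no free line meets a point of $U$ other than its pivot. The set of buyers is therefore constant on $B$, and on the boundary of $B$ it can only grow. By (8), there is a constant $C$ such that $R=\Phi+C$ on $B$ and $R\ge\Phi+C$ on its boundary.

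It follows that $\xi$ is a local maximizer of the concave function $\Phi(\cdot,v)$, and hence a global maximizer on $Q$. So $\Phi(\cdot,v)$ is constant on the segment from $\xi$ to $\xi^*(v)$. A point of this segment on the boundary of $B$ would give an optimal chain with a special slope at an index strictly between $a$ and $h$. This contradicts the choice of $a$. Hence $\xi^*(v)\in B$, and $r(v)=R(\xi,v)=V_{h,P}(v)$. $\square$

**Lemma 4.** *The domain of a profile can be divided into $O(n)$ intervals, possibly single points, on each of which the profile is affine.*

*Proof.* For $a<j<h$, put $x=v_j-\sigma_j$ and $y=\sigma_j-v_{j+1}$. For $k\in K_j$, let $c_k$ be the height of the segment $P_jP_{j+1}$ at $d_k$, and let $p_k=d_k-u_j$ and $q_k=u_{j+1}-d_k$. Then

$$\ell_j(d_k)=c_k+p_kx,\qquad \ell_{j+1}(d_k)=c_k+q_ky.$$

Clients with $q_k=0$ contribute a constant to $\Phi_j$. So Lemma 2 applies to (9), and the chosen $v_j$ is a nonincreasing function of $v_{j+1}$. Consequently every coordinate of $\xi^*(v)$ is monotone in $v$.

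Consider the following $O(n)$ affine functions of $(\xi,v)$, leaving out those that involve $\ell_0$:

1. $v_j-\sigma_j$ and $\sigma_{j-1}-v_j$, for $a<j<h$;
2. $\ell_j(d_k)-\Delta_k$ and $\ell_{j+1}(d_k)-\Delta_k$, for $a\le j<h$ and $k\in K_j$;
3. $\ell_j(d_k)-\ell_{j+1}(d_k)$, for $a\le j<h$ and $k\in K_j$.

Evaluate them at $(\xi^*(v),v)$. A function of the first two kinds, or of the third kind with $j=a$, depends on at most one variable slope. It is therefore monotone in $v$. Each remaining function equals $p_kT(y)-q_ky$, where $y\ge0$ is monotone in $v$. By Lemma 2, its sign is a monotone function of $y$ for $y>0$. Thus, for each function, the domain splits into at most four intervals of constant sign in $\{-,0,+\}$. The common refinement has $O(n)$ intervals.

On one such interval the set of buyers is constant. By (8), it remains to show that $\max_{\xi\in Q}\Phi(\xi,v)$ is affine there. Take $v'<v''$ in the interval, and join $(\xi^*(v'),v')$ to $(\xi^*(v''),v'')$ by a segment. All signs are constant on this segment, so $\Phi$ is affine on it.

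The signs also determine which directions in $\xi$ are feasible for $Q$, and they determine the directional derivatives of $\Phi$. At an endpoint of the segment, no feasible direction in $\xi$ increases $\Phi$. The same is then true at every point of the segment. By concavity, each of these points maximizes $\Phi$ for its value of $v$. The maximum is therefore affine on $[v',v'']$. $\square$

Lemmas 3 and 4 hold for $W_{h,P}$ with left and right exchanged. A frame then runs from $P$ to the first later line with a special slope, or to the end of the chain. The special bound $v_h\ge0$ takes the role of $v_1\le\sigma_0$, and $x$ and $y$ are interchanged when Lemma 2 is applied.

**Theorem 1.** *The fixed charge tarification problem with $L$ parallel tariff arcs and $n$ weighted clients with fixed demands can be solved exactly in time $n^{L/2}\,|I|^{O(1)}$. The constant in the exponent of $|I|$ is absolute.*

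*Proof.* The upper envelope of $M$ segments has $O(M\log M)$ pieces and can be computed with $O(M\log^2M)$ arithmetic operations [12]. By Lemmas 3 and 4, each of $V_{h,P}$ and $W_{h,P}$ is the upper envelope of $O(hn^{h+1})$ segments, which we may take to be closed by upper semicontinuity. Since $h\le n$, each function has $n^{h+O(1)}$ pieces.

We compute these functions for $h=1,\dots,\lfloor L/2\rfloor+1$. The case $h=1$ is immediate. In (6), the function $R_{P',P}$ is affine on each face of an arrangement of $O(n)$ lines in the $(v',v)$-plane. For each such face and each piece of $V_{h,P'}$, the expression in (6) is affine on a convex polygon with $O(n)$ sides. By upper semicontinuity, extending it to the closure of the polygon overestimates no value. Maximizing over $v'$ gives $O(n)$ segments, and $V_{h+1,P}$ is the upper envelope of all segments so obtained. We merge adjacent collinear pieces after every step.

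The functions $W$ are computed in the same way. We then evaluate (5) by merging sorted lists of breakpoints. In total this takes $n^{L/2+O(1)}$ arithmetic operations.

To bound the size of the numbers, fix the pivots of a chain, and assign each client either to a line or to nothing. Require (4), and require that an assigned line is cheapest for its client and costs her at most $\Delta_k$. This defines a polytope of slopes with a description of length $|I|^{O(1)}$. On it, the payment of the assigned clients is affine. Each of the functions $V_{h,P}$ and $W_{h,P}$ is the upper envelope of the images of such polytopes in the plane of slope and payment. Its pieces lie on images of edges. Its breakpoints occur at images of vertices or at crossings of two such edges. All stored numbers therefore have length $|I|^{O(1)}$.

Finally, an optimal chain is recovered by tracing (6) backwards. Each slope is an affine function of the one found before it, with coefficients of polynomial length. So the slopes also have polynomial length. $\square$

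## 4 Tarification with Weighted Clients

From here on, $k$ denotes the number of lists in an instance of $k$-SUM. Such an instance consists of nonempty sets $A_1,\dots,A_k$ of at most $m$ integers each, bounded in absolute value by an integer $M\ge1$. The question is whether $a_1+\dots+a_k=0$ for some $a_i\in A_i$.

Both reductions use demands that are powers of two. For a menu with price function $\rho$, put

$$y_j=\frac{\rho(4^j)}{2^j},\qquad x_j=\frac{3\rho(2\cdot4^{j-1})}{2^j}.$$

Since $2\cdot4^{j-1}=\frac23\,4^{j-1}+\frac13\,4^j$, concavity of $\rho$ gives

$$y_{j-1}+y_j\le x_j, \tag{10}$$

with equality exactly when $\rho$ is affine on $[4^{j-1},4^j]$.

A *lever instance* is specified by a list of *options* $(q^1,N^1),(q^2,N^2),\dots$ for each $j=1,\dots,L$. The $q^t$ are rationals with $q^1>q^2>\dots\ge1$, and the $N^t$ are integers with $21\le N^1<N^2<\cdots$. Put $N^0=3$. Lever $j$ has the following clients:

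- two *arm clients*, one of demand $4^{j-1}$ and weight 2 and one of demand $4^j$ and weight 1, both with $\Delta=2^{j+1}$;
- for each option $t$, a *pivot client* of demand $2\cdot4^{j-1}$ and weight $N^t-N^{t-1}$, with $\Delta=2^jq^t/3$.

There are also two *end clients* of weight 1, at the points $(1,1)$ and $(4^L,2^L)$.

A *selection* picks one option $(q_j,N_j)$ for every lever. Its *value* $S$ and its *imbalance* $D$ are

$$S=1+2^L+\sum_{j=1}^L\frac{2^jq_jN_j}{3},\qquad D=\sum_{j=1}^L(-1)^j(q_j-2). \tag{11}$$

**Lemma 5.** *Consider a lever instance.*

*(a) Suppose that a selection has $D=0$, and that all partial sums of $D$ are at most $1/10$ in absolute value. Then some menu of $L$ lines has revenue $S$.*

*(b) For every menu there is a selection such that the revenue of the menu is at most $S-\min\{1,|D|\}$.*

*Proof.* (a) Put $y_0=1$ and $y_j=q_j-y_{j-1}$. Then $(-1)^j(y_j-1)$ is the $j$-th partial sum of $D$. So $y_L=1$, and $0.9\le y_j\le1.1$ for all $j$.

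Let $\ell_j$ join the points $(4^{j-1},2^{j-1}y_{j-1})$ and $(4^j,2^jy_j)$. Its slope is $2^{1-j}(2y_j-y_{j-1})/3$, where $0.7\le2y_j-y_{j-1}\le1.3$. The slopes are thus positive and decreasing. The fixed charge of $\ell_1$ is positive, and the later fixed charges are larger. These lines form a menu whose price function interpolates the given points, and $x_j=q_j$ for all $j$.

All arm and end clients buy. In lever $j$, the pivot clients who buy have total weight $N_j-3$ and pay $2^jq_j/3$ per unit of weight. The arm clients together pay $2^jq_j$. The total revenue is $S$.

(b) In lever $j$, select the last option whose pivot client buys, if there is one. Then $x_j\le q_j$, so $\delta_j=q_j-y_{j-1}-y_j$ is nonnegative by (10). The lever yields at most

$$(N_j-3)\frac{2^jq_j}{3}+2^j(y_{j-1}+y_j)=\frac{2^jq_jN_j}{3}-2^j\delta_j.$$

If no pivot client of lever $j$ buys, select any option. The lever then yields at most $6\cdot2^j$, whereas its term in $S$ is at least $7\cdot2^j$. The end clients pay at most $1$ and $2^L$. Hence the revenue is at most $S-1$ if some lever sells to no pivot client, or if an end client does not buy.

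In the remaining case, $\delta_0=1-y_0$ and $\delta_{L+1}=1-y_L$ are also nonnegative, and the revenue is at most $S-\sum_{j=0}^{L+1}\delta_j$. Substituting $q_j=\delta_j+y_{j-1}+y_j$ in (11) gives

$$D=\sum_{j=0}^{L+1}(-1)^j\delta_j.$$

Thus $|D|\le\sum_j\delta_j$, as required. $\square$

For example, take $L=3$ and give each lever the single option $(2,21)$. By the proof, an optimal menu has all $\delta_j=0$. It therefore contains the line $\frac43+\frac16d$, which meets only one point of $U$. So the two-point property of [7] does not extend to menus.

For the reduction, we use the familiar equal-revenue choice of weights, with $N$ proportional to $1/q$.

**Theorem 2.** *An instance of $k$-SUM can be transformed in polynomial time into a tarification instance with $L=k$ parallel arcs and at most $k(m+2)+2$ weighted clients, and a target revenue that is attainable exactly when the $k$-SUM instance has a solution.*

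*Proof.* For each $a\in A_j$, give lever $j$ the option

$$q=2+\frac{(-1)^ja}{10kM},\qquad N=\frac Cq.$$

Here $C$ is $63$ times the product of the integers $10kMq$ over all options of all levers. Every $N$ is then an integer of polynomial length, it is at least 21, and it increases as $q$ decreases.

Since $qN=C$, all selections have the same value $S$, which we take as the target. The selection corresponding to $a_1,\dots,a_k$ has $D=(a_1+\dots+a_k)/(10kM)$, and its partial sums are at most $1/10$ in absolute value. By Lemma 5, revenue $S$ is attainable exactly when some selection has $D=0$. $\square$

Consequently, an algorithm for weighted clients with running time $\varphi(L)\,n^{cL}|I|^{O(1)}$, for any function $\varphi$, solves $k$-SUM in time $m^{ck+O(1)}$. This bound suppresses a factor depending only on $k$ and a fixed polynomial in $\log M$. Theorem 1 achieves $c=1/2$.

## 5 Tarification with Unit Clients

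The weights in Theorem 2 are too large to be replaced by copies of clients. With small weights, the equal-revenue condition forces $q$ to be proportional to the reciprocal of a small integer, which leaves no room for arbitrary input numbers. We therefore use two levers for each list. The input numbers enter as small perturbations, which cancel in the value and add up in the imbalance. Distinct primes force the two levers to choose the same element.

**Theorem 3.** *An instance of $k$-SUM can be transformed in polynomial time into a tarification instance with $L=2k$ parallel arcs and $O(k^2m\log(2km))$ unit clients, and a target revenue that is attainable exactly when the $k$-SUM instance has a solution. In particular, the problem with unit clients is W[1]-hard with parameter $L$.*

*Proof.* By the prime number theorem, there is an integer $Z\ge21$ with $Z=O(km\log(2km))$ such that $[Z,1.04Z]$ contains $km$ primes. It can be found by sieving. Assign a different prime of this interval to every pair $(i,a)$ with $a\in A_i$. Put

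$$\eta=(2Z)^{-2k},\qquad \varepsilon=\frac{\eta}{4^{k+1}MZ}.$$

If $(i,a)$ has the prime $N$, give levers $2i-1$ and $2i$ the respective options

$$\Bigl(\frac{2Z}{N}-2\varepsilon a,\ N\Bigr)\qquad\text{and}\qquad\Bigl(\frac{2Z}{N}+\varepsilon a,\ N\Bigr).$$

The numbers $2Z/N$ lie in $[1.92,2]$, and any two of them differ by more than $1/Z>4\varepsilon M$. Hence all $q$ exceed 1, and within a lever $q$ decreases as $N$ increases. We thus have a lever instance. Each lever has total weight at most $1.04Z$, so replacing weights by copies gives $O(kZ)$ unit clients. All numbers have polynomial length.

Suppose that a selection takes $a_i$, with prime $N_i$, in lever $2i-1$, and $a_i'$, with prime $N_i'$, in lever $2i$. Let the target be $S^*=1+2^L+Z\sum_{i=1}^k4^i$. By (11),

$$S=S^*+\frac{\varepsilon}{3}\sum_{i=1}^k4^i\,(a_i'N_i'-a_iN_i), \tag{12}$$

$$D=2Z\sum_{i=1}^k\Bigl(\frac1{N_i'}-\frac1{N_i}\Bigr)+\varepsilon\sum_{i=1}^k(2a_i+a_i'). \tag{13}$$

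In absolute value, the last term of (12) is at most $\varepsilon4^kMZ=\eta/4$, and the last term of (13) is at most $3k\varepsilon M\le\eta/4$.

First suppose that $a_i\ne a_i'$ for some $i$. The prime $N_i$ then occurs exactly once in the first sum of (13), so this sum is not zero. Its denominator is at most $(2Z)^{2k}$. Hence $|D|\ge3\eta/4$, and

$$S-\min\{1,|D|\}\le S^*-\eta/2.$$

If instead $a_i=a_i'$ for all $i$, then $S=S^*$ and $D=3\varepsilon\sum_ia_i$. By Lemma 5(b), a menu with revenue at least $S^*$ therefore yields a solution of the $k$-SUM instance.

Conversely, given a solution, select $a_i$ in both levers $2i-1$ and $2i$. Then $S=S^*$ and $D=0$. Every partial sum of $D$ is at most $0.08+\eta/4<1/10$ in absolute value. By Lemma 5(a), revenue $S^*$ is attained with $2k$ lines.

Finally, $k$-SUM is W[1]-hard with parameter $k$ [1]. For the version with lists, recall the standard reduction from Multicoloured Clique. Number the vertices, and write integers in a sufficiently large base with one digit for each ordered pair of distinct colours. The list of colour $i$ contains, for each vertex $s$ of that colour, the number with $s$ in all digits $(i,j)$. The list of a pair $\{i,j\}$ contains, for each edge from a vertex $s$ of colour $i$ to a vertex $t$ of colour $j$, the number with $-s$ in digit $(i,j)$ and $-t$ in digit $(j,i)$. The choices that sum to zero are exactly the multicoloured cliques. $\square$

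In particular, a running time of $\varphi(L)\,n^{cL}|I|^{O(1)}$ for unit clients gives the exponent $2ck+O(1)$ for $k$-SUM. The factor $(\log m)^{O(k)}$ that arises here is at most $m$ times a function of $k$.

## 6 Conclusion

A menu of $L$ fixed charge tariffs has $2L$ prices, but for clients with fixed demands it can be optimized exactly with exponent $L/2+O(1)$. Each line of a smallest optimal menu rests on a client point. Within a run of lines that rest on one point only, the slopes maximize a concave function, and they respond monotonically to the last slope. Each line therefore costs one factor $n$, and meeting in the middle halves the total. For clients with binary weights, a smaller coefficient than $1/2$ would carry over to $k$-SUM.

For unit clients our bounds do not meet. The exponent must grow with $L$ unless FPT = W[1], but our reduction improves on $k$-SUM only if the coefficient is below $1/4$. The range from $1/4$ to $1/2$ remains open.

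The algorithm uses both the fixed demands and the fact that a buyer who switches between two equally priced arcs leaves the revenue unchanged. It would be interesting to know the best exponent when the arcs have different access costs, so that such a switch makes the revenue jump.
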